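# A Locally Minimax Marginal Screening Rule for Survival Data with Heterogeneous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gehan-type rank screening is known to retain the active predictors of a censored survival time, with error exponent of order $n^{1-2\alpha}$, when their utilities are at least of order $n^{-\alpha}$ with $\alpha<1/2$. We introduce a rank statistic defined by a concave partial likelihood program. It gives the exponent $n^{1-\alpha}$ for every $\alpha<1$. Our main result compares it with all marginal rules. Suppose that observed failure times have no atoms, and that a variable unrelated to the observed failure hazard may be retained with probability at most $e^{-a}$, where $\log^3 n\ll a=O(n)$. If any such rule misses a variable with probability at most $\zeta\le1/2$ throughout a Kolmogorov neighbourhood of its law, then for large $n$ ours misses it with probability at most $\max(e^{-ca}\zeta,e^{-Ka})$. Here $K$ is any fixed constant, $c>0$, and the radius is an arbitrarily small fixed multiple of $(a/n)^{1/2}$. The bound is uniform over laws, with no smoothness assumption and no model for survival or censoring.

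**Key words:** Error exponent; Heterogeneous censoring; Local minimaxity; Partial likelihood; Sure screening property.

## 1 Introduction

Marginal screening, introduced by Fan & Lv (2008), reduces a very large set of predictors by examining them one at a time. Versions for right-censored outcomes have been built on Cox regression (Zhao & Li, 2012), hazard scores (Gorst-Rasmussen & Scheike, 2013), Kendall's $\tau$ (Song et al., 2014) and Chatterjee's correlation (Chen et al., 2026). Xu, Li & Ying (2020) used a Gehan-type utility $D_k$ to allow covariate-dependent censoring. Their main theorem assumes that $D_k\ge c_0n^{-\alpha}$, with $\alpha<1/2$, for all $s_n$ active variables. It shows that these variables are retained with probability at least $1-2s_n\exp(-c_0^2n^{1-2\alpha}/320)$.

Such guarantees are tied to the chosen utility, and they leave open whether another rule would retain weaker signals. Comparison with all rules is the subject of universal hypothesis testing. Hoeffding (1965) treated finite sample spaces, and Tusnády (1977), Zeitouni & Gutman (1991) and Yang & Chen (2017) treated continuous ones. These results concern uncensored data and fixed alternatives. Inglot & Ledwina (1996) obtained efficiency at intermediate levels for testing uniformity. In screening, the law changes with $n$, and the null hypothesis leaves both the baseline hazard and the conditional censoring law unspecified. The kernel log-rank test of Fernández et al. (2019) addresses this null hypothesis at a fixed level.

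We construct one screening rule with three properties. First, it has finite-sample control of false inclusions, and it extends the theorem of Xu et al. (2020) to all $\alpha<1$ with exponent of order $n^{1-\alpha}$. Second, it is asymptotically locally minimax among marginal rules, uniformly over laws whose observed failure times have no atoms. This holds at levels $e^{-a}$ with $\log^3n\ll a=O(n)$, and it is our main result. It yields an information condition that is sufficient for retention and, up to the neighbourhood used, necessary. Third, for Gaussian copula covariates, the selected model has a size bound that needs no assumption on survival or censoring.

Section 2 defines the rule and Section 3 discusses signal conditions. The theorems are in Section 4 and their limitations in Section 5. Proofs are collected in the Appendix.

## 2 Partial Likelihood Rank Screening

Write $Y$ for the survival time, $C$ for the censoring time and $Z=(Z_1,\ldots,Z_{p_n})^T$ for the covariates. The data are $n\ge2$ independent copies of $(X,\Delta,Z)$, where $X=\min(Y,C)$ and $\Delta=I(Y\le C)$. The active set $\mathcal M_*$, of size $s_n$, indexes the covariates on which the conditional law of $Y$ depends. The Gehan process is
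$$\hat S_k(u)=n^{-2}\sum_{i,j}\Delta_iI(X_i\le X_j)\{I(Z_{ik}\le u)-I(Z_{jk}\le u)\}.$$
Let $S_k(u)$ be the mean of a summand with $i\ne j$. The utility of Xu et al. (2020) is $D_k=E\{S_k^2(Z_k)\}$.

Put $r_i=\#\{j:X_j\ge X_i\}$ and $d=\sum_i\Delta_i$. For a log relative risk $\theta(t,z)$, the partial log-likelihood ratio (Cox, 1975) is
$$\ell_k(\theta)=\sum_i\Delta_i\Big[\theta(X_i,Z_{ik})-\log\Big\{r_i^{-1}\sum_{j:X_j\ge X_i}e^{\theta(X_i,Z_{jk})}\Big\}\Big].$$
For $\beta\in\mathbb R^{n\times n}$, let $\theta_\beta(t,z)=\sum_{l,m}\beta_{lm}I(t\le X_l,\ z\le Z_{mk})$. With $L_n=\log(4n^3)$, define
$$T_k=\max_\beta\{\ell_k(\theta_\beta)-\hat\lambda\|\beta\|_1\},\qquad \hat\lambda=(2dL_n)^{1/2}+L_n/3. \tag{2.1}$$
The objective is concave, and the maximum is attained because $\ell_k\le d\log n$. The statistic depends only on ranks and censoring indicators. For a threshold $a>0$, we select
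$$\hat{\mathcal M}_a=\{k:T_k\ge a\}.$$

The basis in (2.1) is that of the highly adaptive lasso (Benkeser & van der Laan, 2016; Munch et al., 2024). The penalty is calibrated by combining two known ideas. One is the martingale property of partial likelihood ratios, as used by ter Schure et al. (2020). The other is the randomized discretization of $\ell_1$ penalties due to Barron et al. (2008).

The statistic controls many weighted log-rank statistics at once. For a nonincreasing, possibly data-dependent weight $W$ with values in $[0,1]$, let
$$U_k(W,u)=\sum_i\Delta_iW(X_i)\Big\{I(Z_{ik}\le u)-r_i^{-1}\sum_{j:X_j\ge X_i}I(Z_{jk}\le u)\Big\}.$$
On the sample, $\pm xW(t)I(z\le u)$ equals some $\theta_\beta$ with $\|\beta\|_1\le x$. Hoeffding's lemma gives $\ell_k(\theta_\beta)\ge\pm xU_k(W,u)-dx^2/8$. Optimizing over $x\ge0$ yields, for $d\ge1$,
$$T_k\ge 2d^{-1}\{|U_k(W,u)|-\hat\lambda\}_+^2. \tag{2.2}$$
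The choice $W(X_i)=r_i/n$ gives $U_k(W,u)=n\hat S_k(u)$.

## 3 Signal Conditions Under Heterogeneous Censoring

Let $P_k$ be the law of $(X,\Delta,Z_k)$. Let $\mathcal N$ consist of the laws of $\{\min(Y',C'),I(Y'\le C'),Z'\}$ in which $Y'$ is independent of $(C',Z')$. Either time may be infinite if the minimum is finite, and $C'$ may depend arbitrarily on $Z'$. We call variable $k$ *neutral* if $P_k\in\mathcal N$. A variable independent of $(X,\Delta)$ is neutral, since any law of $(X,\Delta)$ can be generated by independent times (see Tsiatis, 1975).

Let $\mathcal P$ be the set of laws on $[0,\infty)\times\{0,1\}\times\mathbb R$ with $P(X=t,\Delta=1)=0$ for all $t$. Censoring times and covariates may have atoms. A *marginal rule* is a $[0,1]$-valued function $\psi$ of the $n$ triples $(X_i,\Delta_i,Z_{ik})$, giving the probability of retaining the variable. It has *level* $e^{-a}$ if $E_{P_0}\psi\le e^{-a}$ for all $P_0\in\mathcal N\cap\mathcal P$. In screening, $a$ is typically close to $\log p_n$.

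A *box* is a set $A\times\{j\}\times A'$ with $A,A'$ intervals and $j\in\{0,1\}$. Define the Kolmogorov distance and its balls by
$$\|P-Q\|=\sup_{B\text{ a box}}|P(B)-Q(B)|,\qquad \mathcal B(P,r)=\{Q\in\mathcal P:\|Q-P\|\le r\}.$$
With KL denoting Kullback–Leibler divergence, set
$$\mathcal I(P)=\inf_{P_0\in\mathcal N\cap\mathcal P}\mathrm{KL}(P\|P_0),\qquad \mathcal I_r(P)=\inf_{Q\in\mathcal B(P,r)}\mathcal I(Q).$$
The device of minimizing a divergence over a weak neighbourhood is taken from Zeitouni & Gutman (1991). By the data processing inequality, every rule of level $e^{-a}$ satisfies
$$E_P\psi\le\{n\mathcal I(P)+\log2\}/a. \tag{3.1}$$

For asymptotic statements, $a=a_n$ satisfies
$$a_n/\log^3n\to\infty,\qquad a_n=O(n), \tag{3.2}$$
and we put $\epsilon_n=(a_n/n)^{1/2}$. We consider two signal conditions. The first is that of Xu et al. (2020), with the range of $\alpha$ doubled.

**Condition A.** $\min_{k\in\mathcal M_*}D_k\ge c_0n^{-\alpha}$, where $c_0>0$ and $0\le\alpha<1$.

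**Condition B.** $\min_{k\in\mathcal M_*}n\mathcal I_{\delta\epsilon_n}(P_k)\ge a$, where $\delta\in(0,1]$ is fixed.

Write $D(P)$ for the Gehan utility as a function of the law.

**Proposition 1.** (i) $|D(P)^{1/2}-D(Q)^{1/2}|\le14\|P-Q\|$ for all $P,Q$.

(ii) For $0<\tau\le1/2$ and $0<x\le\tau^2/8$, some $P\in\mathcal P$ has $P(\Delta=1)=\tau$, $D(P)=x$ and $\mathcal I(P)\le16x/\tau$.

In hazard regression models the boundary for retention is explicit.

**Proposition 2.** Assume (3.2). Suppose that, given $Z_k=z$, the time $Y$ is independent of $C$ and has hazard $\lambda_0(t)e^{\theta(t,z)}$. Suppose also that $\theta(t,z)=\mu([t,\infty]\times[z,\infty])$ for a signed measure $\mu$ of total variation $O(\epsilon_n)$. All these objects may depend on $n$. Put
$$w(t)=E\{e^{\theta(t,Z_k)}\mid X\ge t\},\qquad J_n=E[\Delta\{\theta(X,Z_k)-\log w(X)\}].$$
If $\liminf nJ_n/a>1$, then $\mathrm{pr}(T_k\ge a)\to1$. If $\limsup nJ_n/a<1$, then no marginal rule of level $e^{-a}$ retains variable $k$ with probability tending to one.

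## 4 Sure Screening Property

The first theorem holds for every sample size and permits ties.

**Theorem 1.** Let $a>0$ and $\tau=\mathrm{pr}(\Delta=1)>0$.

(i) If variable $k$ is neutral, then $\mathrm{pr}(T_k\ge a)\le e^{-a}$.

(ii) If $nD_k/\tau\ge30(a+L_n)$, then $\mathrm{pr}(T_k<a)\le2\exp\{-nD_k/(16\tau)\}$. Hence, under Condition A and for $a\le c_0n^{1-\alpha}/(30\tau)-L_n$,
$$\mathrm{pr}(\mathcal M_*\subset\hat{\mathcal M}_a)\ge1-2s_n\exp\{-c_0n^{1-\alpha}/(16\tau)\}.$$

Thus, when $\log p_n=o(n^{1-\alpha}/\tau)$, we can retain every active variable and exclude every neutral one with probability tending to one. By Proposition 1(ii) and (3.1), the signal requirement is of the best possible order when $a\ge L_n$ and $\tau\le1/2$. The gain from $n^{1-2\alpha}$ to $n^{1-\alpha}$ comes from working on the scale of $D_k^{1/2}$, as Kolmogorov-type filters do for complete data (Mai & Zou, 2015).

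The main theorem does not refer to any particular utility.

**Theorem 2.** Assume (3.2). Fix $\delta\in(0,1]$ and $K\ge1$, and put $c=\delta^3/(128K^{1/2})$. There is an $n_0$, depending only on $\delta$, $K$ and the sequence $(a_n)$, such that the following hold for all $n\ge n_0$ and all $P_k\in\mathcal P$.

(i) Suppose that some marginal rule of level $e^{-a}$ discards the variable with probability at most $\zeta\le1/2$ under every law in $\mathcal B(P_k,\delta\epsilon_n)$. Then
$$\mathrm{pr}(T_k<a)\le\max(e^{-ca}\zeta,\ e^{-Ka}).$$

(ii) If $n\mathcal I_{\delta\epsilon_n}(P_k)\ge a$, then $\mathrm{pr}(T_k<a)\le e^{-ca}$.

(iii) If $n\mathcal I_{\delta\epsilon_n}(P_k)<a$, then every marginal rule of level $e^{-a}$ discards the variable with probability at least $\delta/2$ under some law in $\mathcal B(P_k,2\delta\epsilon_n)$.

The competitor in (i) has the same level as our rule, and it may be designed with full knowledge of $P_k$. A union bound gives the consequences for screening.

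**Corollary 1.** In the setting of Theorem 2, let $P_k\in\mathcal P$ for all $k\in\mathcal M_*$.

(i) Under Condition B, $\mathrm{pr}(\mathcal M_*\subset\hat{\mathcal M}_a)\ge1-s_ne^{-ca}$.

(ii) Let a utility $G$ satisfy $|G(P)-G(Q)|\le\Lambda\|P-Q\|$. Suppose that some marginal rule of level $e^{-a}$ discards with probability at most $\zeta\le1/2$ on $\{P\in\mathcal P:G(P)\ge g_n\}$. If $\min_{k\in\mathcal M_*}G(P_k)\ge g_n+\Lambda\delta\epsilon_n$, then
$$\mathrm{pr}(\mathcal M_*\subset\hat{\mathcal M}_a)\ge1-s_n\max(e^{-ca}\zeta,e^{-Ka}).$$

For $G=D^{1/2}$, Proposition 1 and (3.1) show that $\Lambda=14$ is admissible and that $g_n$ must be at least a constant multiple of $\epsilon_n$. Since $\delta$ is arbitrary, our rule attains the minimax signal level under Condition A, including its leading constant. The same comparison holds for every other Lipschitz utility, with no change to the rule.

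The rule also retains variables that Condition A excludes. Take no censoring and a fair binary $Z_k$. Let $Y$ be uniform on $(1,2)$ when $Z_k=0$ and uniform on $(0,1)\cup(2,3)$ when $Z_k=1$. Then $D_k=0$, whereas (2.2) with $W(t)=I(t\le1)$ shows that $T_k$ grows at least linearly in $n$.

Inactive variables need not be neutral, so a bound on the total model size is useful.

**Theorem 3.** Suppose that $Z_k=h_k(\xi_k)$ for measurable functions $h_k$, where $\xi\sim N(0,\Sigma)$ and $\Sigma$ has unit diagonal. For any conditional law of $(Y,C)$ given $Z$ and any $a>\log p_n$,
$$\mathrm{pr}\Big\{|\hat{\mathcal M}_a|\le\frac{\lambda_{\max}(\Sigma)\,n\log(2en)}{a-\log p_n}\Big\}\ge1-e^{1-n}.$$

For $a\asymp n^{1-\alpha}$ and $\log p_n=o(a)$, the bound is $O\{n^\alpha\lambda_{\max}(\Sigma)\log n\}$. This exceeds the bound in Theorem 2 of Xu et al. (2020) by a factor $\log n$, but it uses neither their linear normal model nor their censoring conditions.

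## 5 Remarks

The optimality proved here is among marginal rules, and censoring can limit all such rules. For example, let $Z_1,Z_2$ be independent fair binary variables and let $Y$ depend on $Z_1$ only. Censor at time zero when $Z_1\ne Z_2$, and never otherwise. Then $P_1=P_2$, so no marginal rule distinguishes the active variable from the inactive one.

Theorem 2 does not cover $a\asymp\log n$, and its neighbourhoods become coarse when $\tau\to0$. In those cases Theorem 1 gives the optimal order under Condition A but not the constant. We have not evaluated $n_0$ or studied numerical performance, and we do not treat time-dependent covariates.

## Appendix: Proofs

We drop the index $k$ when it is fixed, and write $\hat P$ for the empirical law of the $n$ triples.

**Lemma A1.** We have $E\{e^TI(T>0)\}\le1$ if either (a) the law of the triple belongs to $\mathcal N$, or (b) the $(X_i,\Delta_i)$ are nonrandom and the $Z_i$ are independent and identically distributed.

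*Proof.* Number the distinct failure times $j=1,2,\ldots$. The value of $T$ is unchanged if the basis is replaced by $I(j\le l,\ z\le Z_{(m)})$, $1\le l,m\le n$, where the $Z_{(m)}$ are the order statistics. Write $\ell(\beta)$ for the likelihood ratio in this basis. We claim that $Ee^{\ell(\beta)}\le1$ for nonrandom $\beta$.

In case (a), condition on all $(C_i',Z_i')$ and on the multiset of the $Y_i'$. Reveal the owners of the $Y'$-values in increasing order. At each value, the risk set and the index $j$ are determined by the past. Given also the number of failures at that value, the failing subjects form a uniformly distributed subset of the risk set. By Maclaurin's inequality, the corresponding factor of $e^{\ell(\beta)}$ has conditional mean at most one. In case (b), condition on the order statistics and reveal covariates in order of exit, with failures preceding tied censorings. The same argument applies, and the claim follows.

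If $d=0$, then $T=0$. For $d\ge1$, define $h=h_d$ by $1/h=1/3+\{d/(2L_n)\}^{1/2}$. Hold the data fixed and let $\beta$ maximize (2.1). Round its coordinates independently and without bias to adjacent multiples of $h$, obtaining $\tilde\beta$. Then $E\|\tilde\beta\|_1=\|\beta\|_1$. Each rounding error $\eta_{lm}$ has mean zero, $|\eta_{lm}|\le h$ and $E\eta_{lm}^2\le h|\beta_{lm}|$. Hence
$$\log Ee^{\eta_{lm}}\le|\beta_{lm}|(e^h-1-h)/h.$$
Jensen's inequality for the $d$ logarithms in $\ell$, together with $e^h-1-h\le h^2/\{2(1-h/3)\}$, gives
$$E\{\ell(\tilde\beta)-L_n\|\tilde\beta\|_1/h\}\ge\ell(\beta)-\frac{d(e^h-1-h)+L_n}{h}\|\beta\|_1\ge T.$$
Thus, when $T>0$, some nonzero integer array $v$ has $\ell(h_dv)-L_n\|v\|_1\ge T$. Summing over the $n$ possible values of $d$ and over $v$, we obtain
$$E\{e^TI(T>0)\}\le n\sum_{v\ne0}e^{-L_n\|v\|_1}=n\Big\{\Big(1+\frac2{4n^3-1}\Big)^{n^2}-1\Big\}\le n(e^{2/(3n)}-1)\le1.\quad\square$$

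*Proof of Theorem 1.* Part (i) follows from Lemma A1 and Markov's inequality.

For (ii), choose $u$ with $S(u)^2\ge D$. Since $|S(u)|\le\tau$, the hypothesis gives $n\tau\ge nD/\tau\ge30L_n>100$. The statistic $n\hat S(u)/(n-1)$ is a U-statistic with mean $S(u)$. Its symmetric kernel is bounded by $1/2$ and has second moment at most $\tau/2$. Bernstein's inequality for U-statistics (Serfling, 1980, p. 201) bounds the probability that its absolute value is below $|S(u)|/2$ by
$$\exp\Big\{-\frac{\lfloor n/2\rfloor S(u)^2/4}{\tau+\tau/3}\Big\}\le e^{-nD/(16\tau)}.$$
Also, $\mathrm{pr}(d>2n\tau)\le e^{-n\tau/3}\le e^{-nD/(16\tau)}$. Outside these two events, $n|\hat S(u)|\ge0.49nD^{1/2}$, while
$$\hat\lambda+(da/2)^{1/2}\le(n\tau)^{1/2}\big(\tfrac73L_n^{1/2}+a^{1/2}\big)\le\big\{\tfrac{58}9n\tau(a+L_n)\big\}^{1/2}\le0.47nD^{1/2}.$$
Now (2.2) gives $T\ge a$. $\square$

The proof of Theorem 2 uses three lemmas, all under (3.2). Every $o(\cdot)$ and $O(\cdot)$ term in them is deterministic and uniform over laws and samples. We write $\epsilon=\epsilon_n$.

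**Lemma A2.** If $Q\le nP$ as measures and $n\mathrm{KL}(Q\|P)=O(a)$, then every $[0,1]$-valued $\psi$ satisfies
$$E_P\psi\ge\exp\{-n\mathrm{KL}(Q\|P)-o(a)\}\{E_Q\psi-o(1)\}.$$

*Proof.* For real $x$, we have $x^2\le(2+x_+)(e^{-x}-1+x)$. Taking $x=\log(dQ/dP)$ gives $E_Qx^2\le(2+\log n)\mathrm{KL}(Q\|P)$. Under $Q$, the log-likelihood ratio of the sample therefore has variance $O(aL_n)$. It exceeds its mean by more than $a^{3/4}L_n^{1/4}=o(a)$ with probability $o(1)$. Change measure on the complementary event. $\square$

The next lemma is the key step. It shows that a sample with small $T$ is close to a law with small information, whatever its censoring pattern.

**Lemma A3.** Consider a sample with $T<a$ in which each failure time is positive and differs from all other observed times. There exist $Q\in\mathcal P$ and $P_0\in\mathcal N\cap\mathcal P$ such that
$$Q\le nP_0,\qquad n\mathrm{KL}(Q\|P_0)\le a+o(a),\qquad\|Q-\hat P\|=o(\epsilon).$$

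*Proof. Step 1: optimality conditions.* Relabel so that $X_1\le\cdots\le X_n$, and put $X_0=0$. In this proof $r_j=n-j+1$, which agrees with the earlier definition at failures. Let $\hat\beta$ maximize (2.1). If $\Delta_j=1$, let $q_j$ be the probability vector on $\{j,\ldots,n\}$ with $q_j(i)\propto\exp\{\theta_{\hat\beta}(X_j,Z_i)\}$, and put $H_j=\sum_iq_j(i)\log\{r_jq_j(i)\}$. If $\Delta_j=0$, let $q_j$ be the point mass at $j$. Define
$$v_j(u)=I(Z_j\le u)-\sum_iq_j(i)I(Z_i\le u),$$
which vanishes when $\Delta_j=0$. At $\hat\beta$ we have $\|\nabla\ell\|_\infty\le\hat\lambda$ and $\hat\beta^T\nabla\ell=\hat\lambda\|\hat\beta\|_1$. These conditions give
$$\sup_{l,u}\Big|\sum_{j\le l}v_j(u)\Big|\le\hat\lambda,\qquad\sum_{j:\Delta_j=1}H_j=\ell-\hat\beta^T\nabla\ell=T. \tag{A1}$$

*Step 2: construction.* We replay the sample, removing at each step a unit of mass from prescribed rank positions in the risk set. Sort subjects $j,\ldots,n$ by covariate, breaking ties arbitrarily. Let $g_j$ on $(m-1,m]$ equal the $q_j$-mass of the $m$th of them, and set $G_j(x)=\int_0^xg_j$ for $0\le x\le r_j$. Since $0\le g_j\le1$, the map $x\mapsto x-G_j(x)$ is nondecreasing and 1-Lipschitz from $[0,r_j]$ onto $[0,r_j-1]$.

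Let $\hat\rho_j(u)=\#\{i\ge j:Z_i\le u\}$, so that $G_j\{\hat\rho_j(u)\}=I(Z_j\le u)-v_j(u)$. Define
$$\rho_1=\hat\rho_1,\qquad\mu_j=G_j\circ\rho_j,\qquad\rho_{j+1}=\rho_j-\mu_j.$$
By induction, $\rho_j$ and $\mu_j$ are distribution functions of nonnegative measures on the observed covariate values, with masses $r_j$ and $1$. Moreover, $\rho_j=\sum_{i\ge j}\mu_i$.

Let $N$ be uniform on $\{1,\ldots,n\}$. Given $N=j$, draw $Z$ from $\mu_j$ and set $\Delta=\Delta_j$. Independently draw $X$ uniformly from $(X_{j-1},X_j)$ if $\Delta_j=1$, and set $X=X_j$ otherwise. This defines $Q\in\mathcal P$. Given $Z=z$, the discrete hazard of $N$ is $\pi_j(z)=\mu_j\{z\}/\rho_j\{z\}$, with $0/0=1$.

Define $P_0$ by replacing $\pi_j(z)$ with $1/r_j$ whenever $\Delta_j=1$, keeping the law of $Z$ and that of $(X,\Delta)$ given $N$. Realize these hazards by coins that are independent given $Z$. Let $Y'$ be the time attached to the first successful failure coin, and $C'$ the time attached to the first successful censoring coin, each infinite if there is none. Then $Y'$ is independent of $(C',Z)$, so $P_0\in\mathcal N\cap\mathcal P$.

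The two probabilities of $\{N=j,Z=z\}$ differ only in their factors at failure steps. Under $Q$ these factors have product at most one. Under $P_0$ their product is at least $r_j^{-1}\prod_{i<j}(1-1/r_i)=1/n$. Hence $Q\le nP_0$.

*Step 3: divergence.* Put $\kappa=\frac14\log(a/L_n^3)$, which tends to infinity. For a failure step $j$ and an interval $A\subset[0,r_j]$, the variational inequality for relative entropy gives
$$\kappa\int_Ag_j\le H_j+\log\{1+(e^\kappa-1)|A|/r_j\}\le H_j+e^\kappa|A|/r_j. \tag{A2}$$
Let kl denote the divergence between Bernoulli laws. The hazard $\pi_j(z)$ is the mean of $g_j$ over $(\rho_j(z-),\rho_j(z)]$, and these intervals partition $(0,r_j]$. Data processing, the chain rule and convexity therefore give
$$n\mathrm{KL}(Q\|P_0)\le\sum_{j:\Delta_j=1}\sum_z\rho_j\{z\}\,\mathrm{kl}\{\pi_j(z),1/r_j\}\le\sum_{j:\Delta_j=1}\sum_{i\ge j}\mathrm{kl}\{q_j(i),1/r_j\}.$$
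The inner sum is zero if $r_j=1$. Otherwise $\log x\le x-1$ bounds it by
$$H_j+\frac{\sum_iq_j(i)^2-1/r_j}{1-1/r_j}\le H_j+\max_iq_j(i).$$
Apply (A2) with $|A|=1$, and use (A1) and $\sum_j1/r_j\le L_n$. This yields
$$n\mathrm{KL}(Q\|P_0)\le a+(a+e^\kappa L_n)/\kappa=a+o(a).$$

*Step 4: distance.* Fix $u$ and put $f_j=\rho_j(u)-\hat\rho_j(u)$. Then $f_1=0$ and
$$f_j-f_{j+1}=\mu_j(u)-I(Z_j\le u)=G_j\{\rho_j(u)\}-G_j\{\hat\rho_j(u)\}-v_j(u). \tag{A3}$$
Thus $f_{j+1}=\omega_jf_j+v_j(u)$ for some $\omega_j\in[0,1]$, and
$$f_{l+1}=\sum_{j\le l}v_j(u)\prod_{j<i\le l}\omega_i.$$
The products lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts and (A1) give $|f_{l+1}|\le2\hat\lambda$.

Sum (A3) over the failures $j\le l$, and apply (A2) to the interval between $\rho_j(u)$ and $\hat\rho_j(u)$. The absolute value of this sum is at most $(a+2\hat\lambda e^\kappa L_n)/\kappa+\hat\lambda$. The sum over all $j\le l$ is $-f_{l+1}$, so the sum over censorings obeys the same bound increased by $2\hat\lambda$.

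Spreading failures over $(X_{j-1},X_j)$ changes the mass of a lower quadrant by at most $1/n$. Passing from quadrants to boxes costs a factor of four. Since $\hat\lambda=O\{(nL_n)^{1/2}\}$ and $a=O(n)$,
$$n\|Q-\hat P\|=O(a/\kappa+e^\kappa n^{1/2}L_n^{3/2})=o\{(na)^{1/2}\}.\quad\square$$

Given $P$ and an integer $m$, cut the $X$ and $Z$ axes at their marginal quantiles of orders $j/m$, $0<j<m$, making each quantile a piece by itself. Together with $\Delta$, this gives an *$m$-grid* of at most $8m^2$ cells. For a box $B$, let $B^-$ be the union of the cells contained in $B$, and $B^+$ the union of the cells meeting $B$. Both are boxes or empty, and $P(B^+\setminus B^-)\le4/m$. Taking $m=n$ and applying Hoeffding's inequality to the $O(n^4)$ grid boxes gives
$$\mathrm{pr}(\|\hat P-P\|>x+4/n)\le O(n^4)e^{-2nx^2}. \tag{A4}$$

**Lemma A4.** Fix $\delta$, $K$ and a sequence $\eta_n=o(\epsilon)$. For large $n$, every $P\in\mathcal P$ and every $b\in[0,Ka]$, the following holds outside an event of probability at most $2e^{-b}/3$ under $P$. For each $Q\in\mathcal P$ with $\|Q-\hat P\|\le\eta_n$, there is a $P'\in\mathcal B(P,\delta\epsilon/2)$ with $n\mathrm{KL}(Q\|P')\le b+o(a)$.

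*Proof.* Put $y=\delta/8$ and $x=(K+2)\epsilon/y$, which is bounded by (3.2). For a sufficiently large fixed $m$, Chernoff's bound shows that any set $A$ with $P(A)\le4/m$ satisfies
$$\mathrm{pr}\{|\hat P(A)-P(A)|>y\epsilon\}\le2\exp(-nxy\epsilon+4nx^2e^x/m)\le2e^{-(K+1)a}.$$
Apply this to $A=B\cap U$, where $B$ is a box of the $n$-grid and $U$ is a union of cells of the $m$-grid with $P(U)\le4/m$. There are $O(n^4)$ such sets. Outside an event of probability at most $e^{-b}/3$, we obtain
$$|(\hat P-P)(B\cap U)|\le y\epsilon+4/n \tag{A5}$$
for all boxes $B$ and all such $U$.

Let $p_F,\hat p_F,q_F$ be the masses of a cell $F$ of the $m$-grid under $P,\hat P,Q$. The method of types (Cover & Thomas, 2006, Theorem 11.2.1) gives $\mathrm{pr}\{n\mathrm{KL}(\hat p\|p)>t\}\le(n+1)^{8m^2}e^{-t}$. Hence $n\mathrm{KL}(\hat p\|p)\le b+O(\log n)$ outside a further event of probability at most $e^{-b}/3$.

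Choose $M\to\infty$ with $M\eta_n=o(\epsilon)$, and set
$$\tilde p_F=\begin{cases}p_F+q_F-\hat p_F,&q_F\ge\hat p_F,\\ p_Fq_F/\hat p_F,&q_F<\hat p_F,\ p_F\le M\hat p_F,\\ p_F,&\text{otherwise.}\end{cases}$$
Then $|\tilde p_F-p_F|\le M\eta_n$. The function $\phi(s,t)=s\log(s/t)-s+t$ is nonnegative, convex and homogeneous. In all three cases,
$$\phi(q_F,\tilde p_F)\le\{1+o(1)\}\phi(\hat p_F,p_F).$$
The first case follows from subadditivity and the second from homogeneity. In the third, $\phi(q_F,p_F)\le p_F$ and $\phi(\hat p_F,p_F)\ge p_F\phi(1/M,1)$, where $\phi(1/M,1)\to1$.

Normalize $\tilde p$ to a probability vector $p'$. Then $\|p'-p\|_1=o(\epsilon)$, and $\log t\le t-1$ gives
$$n\mathrm{KL}(q\|p')\le n\sum_F\phi(q_F,\tilde p_F)\le b+o(a).$$
Let $P'$ have cell masses $p'$. Within $F$, give it the law $Q(\cdot\mid F)$ if $q_F>0$, and $P(\cdot\mid F)$ if $q_F=0<p'_F$; in the latter case $p_F>0$. Then $P'\in\mathcal P$ and $\mathrm{KL}(Q\|P')=\mathrm{KL}(q\|p')$.

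For a box $B$, put $U=B^+\setminus B^-$ in the $m$-grid, and write
$$(P'-P)(B)=(P'-P)(B^-)+\{(P'-Q)+(Q-\hat P)+(\hat P-P)\}(B\cap U).$$
The first and third terms are $o(\epsilon)$. By (A5), the fourth has absolute value at most $y\epsilon+o(\epsilon)$. The second has absolute value at most $\sum_{F\subset U}|\hat p_F-p_F|+o(\epsilon)$. Applying (A5) separately to the cells with positive and negative differences bounds this by $2y\epsilon+o(\epsilon)$. The total is at most $\delta\epsilon/2$ for large $n$. $\square$

*Proof of Theorem 2.* Write $P=P_k$ and $\gamma=\delta/(8K^{1/2})$, so that $c=\gamma\delta^2/16$.

For (i), let $\psi$ be the competing rule and write $\mathrm{pr}(T<a)=e^{-b}$. We may assume that $b<Ka$. Since $P\in\mathcal P$, the condition on ties in Lemma A3 holds almost surely. The exceptional event in Lemma A4 has probability less than $e^{-b}$. Hence there is a sample to which both lemmas apply. It provides laws $Q,P_0,P'$ with $Q\le nP_0$ and
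$$n\mathrm{KL}(Q\|P_0)\le a+o(a),\qquad n\mathrm{KL}(Q\|P')\le b+o(a),\qquad\|P'-P\|\le\delta\epsilon/2.$$
Hold these laws fixed and define three members of $\mathcal P$ by
$$Q^*=(1-\gamma)Q+\gamma P_0,\qquad P^*=(1-\gamma)P'+\gamma P_0,\qquad P^{**}=(1-\gamma)P^*+\gamma Q^*.$$
By convexity, $n\mathrm{KL}(Q^*\|P_0)\le(1-\gamma)a+o(a)$ and $n\mathrm{KL}(Q^*\|P^*)\le b+o(a)$. Pinsker's inequality gives $\|P^*-P'\|\le2\gamma K^{1/2}\epsilon$ and $\|P^{**}-P^*\|\le\gamma K^{1/2}\epsilon$. Thus $\|P^*-P\|\le3\delta\epsilon/4$ and $P^{**}\in\mathcal B(P,\delta\epsilon)$.

Since $Q^*\le nP_0$ and $E_{P_0}\psi\le e^{-a}$, Lemma A2 gives $E_{Q^*}\psi=o(1)$. As $\zeta\le1/2$, the law $Q^*$ lies outside $\mathcal B(P,\delta\epsilon)$. Therefore $\|Q^*-P^*\|>\delta\epsilon/4$, and Pinsker's inequality yields $n\mathrm{KL}(Q^*\|P^*)\ge\delta^2a/8$. It follows that
$$n\mathrm{KL}(Q^*\|P^{**})\le(1-\gamma)n\mathrm{KL}(Q^*\|P^*)\le b-2ca+o(a).$$
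Also $Q^*\le P^{**}/\gamma\le nP^{**}$. Applying Lemma A2 to $1-\psi$, we conclude that
$$\zeta\ge E_{P^{**}}(1-\psi)\ge e^{-b+2ca-o(a)}\{1-o(1)\}\ge e^{ca}e^{-b}.$$

For (ii), suppose that a sample satisfying the condition on ties has $T<a$ and $\|\hat P-P\|\le\delta\epsilon/2$. The law $Q^*$ formed from Lemma A3 then lies in $\mathcal B(P,\delta\epsilon)$ and has $n\mathcal I(Q^*)<a$, contrary to the hypothesis. Hence $\mathrm{pr}(T<a)\le\mathrm{pr}(\|\hat P-P\|>\delta\epsilon/2)$, which is at most $e^{-ca}$ by (A4).

For (iii), choose $Q\in\mathcal B(P,\delta\epsilon)$ and $P_0\in\mathcal N\cap\mathcal P$ with $n\mathrm{KL}(Q\|P_0)<a$. By Pinsker's inequality, $Q'=(1-\delta)Q+\delta P_0$ lies in $\mathcal B(P,2\delta\epsilon)$. It has $n\mathcal I(Q')\le(1-\delta)a$, so (3.1) gives $E_{Q'}\psi\le1-\delta/2$ for large $n$. $\square$

*Proof of Proposition 1.* For (i), put $\eta=\|P-Q\|$. Let $S,S'$ be the two Gehan functions and $F,F'$ the two covariate distribution functions. Then $S(u)$ is the difference of the probabilities of the events $\{\Delta_1=1,X_1\le X_2,Z_i\le u\}$, $i=1,2$. Their sections are one box in the first observation and two boxes in the second. Hence $\sup|S-S'|\le6\eta$. Also $\sup|F-F'|\le2\eta$.

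Exchanging the two observations gives
$$S(u)=E[I(Z_1\le u)\{\Delta_1I(X_1\le X_2)-\Delta_2I(X_2\le X_1)\}].$$
Thus $|dS|\le dF$, and $d(S^2)\le2S\,dS\le2|S|\,dF$, including at atoms. Since $S(\pm\infty)=0$, the total variation of $S^2$ is at most $4D(P)^{1/2}$. Integration by parts gives $|\int S^2dF'-D(P)|\le8\eta D(P)^{1/2}$, so $(\int S^2dF')^{1/2}$ is within $8\eta$ of $D(P)^{1/2}$. The triangle inequality in $L^2(F')$ completes the proof of (i).

For (ii), let $Z$ be fair and binary, let $C=1$, and put $h=(8x)^{1/2}/\tau\le1$. Let $Y$ be uniform on $(0,1)$ with probability $\tau(1+h)$ when $Z=0$, and with probability $\tau(1-h)$ when $Z=1$. Otherwise let $Y>1$. Then $S(0)=\tau h/2$ and $S(1)=0$, so $D=x$. The divergence from the neutral law with $h=0$ is at most the chi-squared divergence $\tau h^2/(1-\tau)$, which is at most $16x/\tau$. $\square$

*Proof of Proposition 2.* Let $P_0$ keep the law of $(C,Z)$ and give $Y$ the hazard $\lambda_0w$, independently of $(C,Z)$. Here $w(t)=1$ if $\mathrm{pr}(X\ge t)=0$. The log-likelihood ratio is
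$$\Delta\{\theta(X,Z)-\log w(X)\}-\int_0^X\{e^{\theta(t,Z)}-w(t)\}\lambda_0(t)\,dt.$$
The integral has mean zero by the definition of $w$. Hence $\mathcal I(P)\le J_n$, and (3.1) proves the second assertion.

On the sample, $\theta$ equals some $\theta_\beta$ with $\|\beta\|_1=O(\epsilon)$, so its penalty is $O\{(aL_n)^{1/2}\}=o(a)$. For each $t$, the function $z\mapsto e^{\theta(t,z)}-w(t)$ has supremum norm and variation $O(\epsilon)$. Its product with $I(X\ge t)$ has mean zero. By integration by parts, the risk-set average of $e^\theta$ at $X_i$ differs from $w(X_i)$ by $O(\epsilon n\|\hat P-P\|/r_i)$. Both quantities are bounded away from zero.

By (A4), replacing these averages by $w(X_i)$ changes $\ell(\theta)$ by $O_p\{(aL_n^3)^{1/2}\}=o_p(a)$. What remains is a sum of $n$ independent terms, each of size $O(\epsilon)$ and mean $J_n$. Therefore $T\ge nJ_n-o_p(a)$, which proves the first assertion. $\square$

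*Proof of Theorem 3.* Put $\lambda=\lambda_{\max}(\Sigma)\ge1$. We use the following case of Theorem 1 of Chen, Dafnis & Paouris (2015). If $V_1,\ldots,V_p$ are standard Gaussian vectors, jointly Gaussian with covariance at most $\lambda$ times the identity, then
$$E\prod_kf_k(V_k)^{1/\lambda}\le\prod_k\{Ef_k(V_k)\}^{1/\lambda}$$
for all measurable $f_k\ge0$.

The statistics depend on the outcomes only through the ranks of the $X_i$ and the indicators $\Delta_i$. There are at most $(2n)^n$ such patterns. For a nonrandom pattern, let $f_k=1+e^{T_k}I(T_k>0)/p_n$, regarded as a function of $V_k=(\xi_{1k},\ldots,\xi_{nk})$. Lemma A1(b) gives $Ef_k\le1+1/p_n$, and so $E\prod_kf_k^{1/\lambda}\le e$.

By Markov's inequality and a union bound, with probability at least $1-e^{1-n}$ we have $\sum_k\log f_k\le\lambda n\log(2en)$ for every pattern, including the observed one. Each selected variable contributes at least $a-\log p_n$ to this sum, and the other terms are nonnegative. $\square$
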